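# One Multiplication Destroys Semi-Decidability for Neural-Network Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a neural-network control system, a ReLU network steers a plant in discrete time. Reachability for such systems is undecidable, but it is semi-decidable if the plant is polynomial, and also if the plant is given by an automaton over infinite words. We show that these two cases cannot be combined. If an automaton-defined plant may evaluate any fixed non-affine rational polynomial once, reachability becomes $\Sigma^1_1$-complete, already for one state variable and one step. The same happens if the controller has seven tanh neurons instead. As a by-product, solvability of polynomial equations in the Cantor set is undecidable. We also determine exactly which functions computed by finite transducers can be added without losing semi-decidability.

## 1 Introduction

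A *neural-network control system* (NNCS) is a feedback loop between a plant and a *deep neural network* (DNN). Its reachability problem asks whether some trajectory leads from a set of initial states to a set of target states. When the targets are unsafe states, a semi-decision procedure is a falsification tool that eventually finds every error.

Schilling and Zimmermann [16] proved that the problem is undecidable. They also gave a semi-decision procedure for *ω-regular* plants, whose graphs are accepted by Büchi automata reading binary expansions. The procedure handles ω-regular initial and target sets as well. It does not cover a term such as quadratic drag, because every differentiable ω-regular function on an interval is affine [3]. On the other hand, polynomial plants with polyhedral sets have their own semi-decision procedure, which applies Tarski's theorem [17] to each horizon in turn. This raises the question of how much can be added to the ω-regular plants before semi-decidability is lost.

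In Section 3 we show that no polynomial nonlinearity can be added. For every $f\in\mathbb Q[X]$ of degree at least two, deciding whether $f$ maps some point of one ω-regular subset of $\mathbb R$ into another is $\Sigma^1_1$-complete. Reachability therefore leaves the arithmetical hierarchy altogether. The idea is to store an infinite computation in the digits of one number. Squaring the number produces a delayed copy of each configuration, which an automaton compares with the next configuration. The difficulty is that carries in a product can be arbitrarily large and could forge such copies. We exclude this by an induction along the digits. The construction also shows that the theorem of [16] fails for tanh and sigmoid controllers.

In Section 4 we turn to asynchronous transducers, where an extension is possible. A decidable condition on the loops of a transducer separates two cases. If it holds, the computed function can be added and reachability remains semi-decidable. If it fails, a single evaluation makes the problem $\Sigma^1_1$-complete.

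### 1.1 Related work

Reachability is undecidable for piecewise-affine maps of the plane [11], and iterated ReLU networks of width four are Turing complete [5]. Like the lower bound of [16], these results concern semi-decidable problems. Higher degrees of undecidability are known for continuous-time hybrid systems with Zeno trajectories [2]. Our systems take a single discrete step.

The procedure of [16] rests on automata for real arithmetic [4] and for DNNs [15]. Adding multiplication to these automata was already known to cause undecidability in two ways. First, $\mathbb Z$ is ω-regular, so one can express Hilbert's tenth problem [12], but that problem is semi-decidable. Second, Hieronymi and Walsberg [10] show that a structure containing the ω-regular sets and a non-affine $C^2$ function defines every compact set. Their definitions use parameters and alternating quantifiers, whereas reachability offers only existential quantifiers. We know of no earlier result that rules out semi-decidability in the existential case.

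Dube [6] proved that it is undecidable whether a self-affine fractal meets a line segment. For ω-regular sets that question is decidable, and our result shows that a parabola makes it undecidable again. Finkel [8] proved that the infinite Post correspondence problem with an ω-regular constraint is $\Sigma^1_1$-complete, so some problems about transducers are known to be this hard. What Section 4 adds is a classification of every individual transducer function.

Two of our ingredients are classical. Reading a product of polynomials off a product of numbers is Kronecker substitution. Computing on rows that stretch at each step goes back to Robinson's tilings of the hyperbolic plane [14].

## 2 Preliminaries

We use the model of [16]. A DNN has rational weights and biases and, unless stated otherwise, ReLU or identity activations. A polyhedron is given by finitely many non-strict rational linear inequalities.

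**Definition 1 (Neural-network control system).** An NNCS consists of a plant $P\colon\mathbb R^{d+d'}\to\mathbb R^d$ and a DNN $N\colon\mathbb R^d\to\mathbb R^{d'}$. Its trajectories satisfy $\vec x_{k+1}=P(\vec x_k,N(\vec x_k))$.

**Problem 1 (Reachability).** Given an NNCS and polyhedra $X_0,\varphi\subseteq\mathbb R^d$, is there a trajectory with $\vec x_0\in X_0$ and $\vec x_k\in\varphi$ for some $k\ge0$?

A vector of reals is written as an infinite word with one track per coordinate. Each track holds a sign, a binary integer part, a point and an infinite binary fractional part, and the points are aligned. Such a word $w$ is *well-formed*, and $\mathit{dec}(w)$ is the vector it denotes. A set $X\subseteq\mathbb R^d$ is *ω-regular* if a nondeterministic Büchi automaton (NBA) accepts $\mathit{dec}^{-1}(X)$. A function is ω-regular if its graph is.

**Proposition 1 ([4, 15]).** *Polyhedra and graphs of DNNs are ω-regular, and so is $\mathit{dec}(L)$ for every ω-regular language $L$ of well-formed words. The ω-regular sets are closed under first-order definitions. These constructions are effective, and emptiness is decidable.*

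We also need other digit sets. For an integer $B\ge2$ and a bounded sequence $y=y_1y_2\cdots$, let $\mathit{val}_B(y)=\sum_{m\ge1}y_mB^{-m}$.

**Lemma 1.** *If $B$ is a power of two, $\Delta\subseteq\mathbb Q^d$ is finite and $L\subseteq\Delta^\omega$ is ω-regular, then $\mathit{val}_B(L)$ is effectively ω-regular.*

*Proof.* For $y\in L$ and $a\in\Delta$, let $z_a=\sum_{m:\,y_m=a}B^{-m}$. An automaton can read $y$ off these binary expansions, so the tuples $(z_a)_{a\in\Delta}$ form an ω-regular set. Its image under $(z_a)\mapsto\sum_a z_a a$ is $\mathit{val}_B(L)$. ∎

**Definition 2 (Plant with calls).** Let $f$ be a function between real vector spaces. An *ω-regular plant with $m$ calls to $f$* is given by ω-regular functions $g_0,\dots,g_m$ of matching dimensions. It computes
$$\vec y_i=f\big(g_{i-1}(\vec x,\vec u,\vec y_1,\dots,\vec y_{i-1})\big)\quad(1\le i\le m),\qquad P(\vec x,\vec u)=g_m(\vec x,\vec u,\vec y_1,\dots,\vec y_m).$$

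The class $\Pi^0_1$ consists of the complements of semi-decidable problems. A problem is in $\Sigma^1_1$ if it asks for an infinite sequence with an arithmetical property. Completeness refers to many-one reductions. A $\Pi^0_1$-complete problem is not semi-decidable, and a $\Sigma^1_1$-complete problem is not even arithmetical.

All reachability problems below lie in $\Sigma^1_1$. A witness consists of the expansions of finitely many reals and finitely many automaton runs. Büchi acceptance and equations between computable functions of these reals are arithmetical conditions. Hence we only prove hardness for this class.

## 3 Non-semi-decidability

In this section, we reduce a problem about infinite runs of counter machines to a single evaluation of a polynomial.

A *nondeterministic two-counter machine* $\mathcal M$ has finitely many locations, an initial location $q_0$, a set of accepting locations, and transitions $(q,\mathit{op},q')$. For $i\in\{0,1\}$, the operation $\mathit{op}$ is one of the following:

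- $\mathtt{INC}(i)$ increments counter $i$.
- $\mathtt{DEC}(i)$ is enabled only if counter $i$ is positive, and decrements it.
- $\mathtt{ZERO}(i)$ is enabled only if counter $i$ is zero, and changes neither counter.

A run is accepting if it visits accepting locations infinitely often. Let $\mathit{Rec}(\mathcal M)$ be the set of $n\in\mathbb N$ for which there is an accepting run from $(q_0,n,0)$.

**Proposition 2 ([1, 9, 13]).** *There is a machine $\mathcal M_1$ such that $\mathit{Rec}(\mathcal M_1)$ is $\Sigma^1_1$-complete. There is a machine $\mathcal M_0$, all of whose locations are accepting, such that $\mathit{Rec}(\mathcal M_0)$ is $\Pi^0_1$-complete.*

To see that fixed machines suffice, write a $\Sigma^1_1$-complete set as $\{e\mid\exists h\in\mathbb N^{\mathbb N}\,\forall j\;R(e,h(0),\dots,h(j))\}$ with $R$ decidable. The machine $\mathcal M_1$ guesses the values of $h$ one at a time and tests $R$ after each guess. It visits an accepting location if the test succeeds and blocks otherwise. The machine $\mathcal M_0$ simulates program $e$ and blocks if it halts. By Minsky's coding, two counters suffice on input $2^e$.

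**Theorem 1.** *Let $f\in\mathbb Q[X]$ have degree at least two. There are bounded ω-regular sets $A\subseteq[2,\infty)$ and $Y\subseteq\mathbb R$ for which the following problem is $\Sigma^1_1$-complete: given a closed interval $J$ with rational endpoints, is there a $\xi\in A\cap J$ with $f(\xi)\in Y$? There are also compact sets of this kind for which the problem is $\Pi^0_1$-complete.*

We first simulate a machine with formal power series, where there are no carries, and then pass to real numbers.

Fix $H=64^{65}$. We identify $x=x_1x_2\cdots\in\{0,\dots,H\}^\omega$ with the series $\sum_{m\ge1}x_mz^m$, and we write $[z^m]$ for the coefficient of $z^m$. As $x$ has no constant term, $[z^m]x^j$ depends only on $x_1,\dots,x_{m-1}$ when $j\ge2$. Let $\hat x$ be the word whose $m$-th letter is $(x_m,[z^m]x^2)$. Call $x$ *sparse* if every interval $[a,2a]$ contains at most six positions $m$ with $x_m\ne0$.

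**Lemma 2.** *For every machine $\mathcal M$ there are an NBA $\mathcal A$ over $\{0,\dots,H\}^2$ and computable finite words $p_n$ such that the following hold for all $n$.*

*(a) If $x$ begins with $p_n$ and $\mathcal A$ has a run on the first $m$ letters of $\hat x$, then $x_1\cdots x_m0^\omega$ is sparse.*

*(b) We have $n\in\mathit{Rec}(\mathcal M)$ if and only if $\mathcal A$ accepts $\hat x$ for some $x$ that begins with $p_n$.*

*If all locations of $\mathcal M$ are accepting, then so are all states of $\mathcal A$.*

*Proof.* **Layout.** Let $r_0=2n+2$ and $r_{t+1}=2r_t+1$. We store the $t$-th configuration $(q_t,c_0^t,c_1^t)$ of a run on input $n$ as *block $t$*, which consists of three colored markers. With $\pi=t\bmod2$, these are

- a marker of color $(\pi,*)$ at position $r_t$, and
- for $i\in\{0,1\}$, a marker of color $(\pi,i)$ at position $r_t+c_i^t$.

Since $c_i^t\le n+t<r_t/2$, block $t$ lies in $[r_t,\tfrac32r_t)$.

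Give the six colors $\gamma$ distinct exponents $e(\gamma)\in\{1,2,4,8,16,32\}$. The *layout* of a finite or infinite run is the sequence $x$ in which $x_m$ is the sum of $64^{e(\gamma)}$ over the markers at position $m$. Let $p_n$ consist of the first $3n+2$ entries of a layout. It contains exactly block $0$ and ends with the marker of color $(0,0)$.

As $r_{t+2}>4r_t$, an interval $[a,2a]$ meets at most two blocks. It thus contains at most six markers, and layouts are sparse.

At most $36$ ordered pairs of markers have positions with sum $m$. Indeed, the later marker lies in $[m/2,m]$, at most three markers occupy the complementary position, and there are two orders. Moreover, $e(\gamma)+e(\gamma')$ determines $\{\gamma,\gamma'\}$. So for a layout $x$ we have $[z^m]x^2\le H$, and its base-$64$ digit of index $e(\gamma)+e(\gamma')$ counts those pairs whose set of colors is $\{\gamma,\gamma'\}$.

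**The automaton.** We write $\#_m(\gamma,\gamma')$ for the base-$64$ digit of index $e(\gamma)+e(\gamma')$ in the second component of the $m$-th input letter. The automaton stores a location $q$ and a parity $\pi$, initially $q_0$ and $0$. It skips the input up to and including the first letter whose first component contains the color $(0,0)$. Then it alternates between two phases.

1. *Wait.* While $\#_m((\pi,*),(\pi,*))$ is even, it requires $x_m=0$. At the first position $m^*$ where this digit is odd, it regards counter $i$ as zero if and only if $\#_{m^*}((\pi,*),(\pi,i))>0$. On this basis it chooses an enabled transition $(q,\mathit{op},q')$, and it blocks if there is none. Let $\delta_i\in\{-1,0,1\}$ be the effect of $\mathit{op}$ on counter $i$.

2. *Write.* Let $m_i$ be the first position $m\ge m^*$ with $\#_m((\pi,*),(\pi,i))>0$. From $m^*$ on, the automaton requires the first components to encode exactly the following markers: color $(1-\pi,*)$ at $m^*+1$, and color $(1-\pi,i)$ at $m_i+1+\delta_i$ for $i=0,1$. After the last of the three, it starts waiting with location $q'$ and parity $1-\pi$.

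Each marker is due zero, one or two positions after the letter that triggers it, so finitely many states suffice. A state is accepting if its stored location is.

**Correctness.** Let $x$ begin with $p_n$, and consider a run of $\mathcal A$ on a prefix of $\hat x$. We show by induction on its length that the chosen transitions form a run of $\mathcal M$ and that the entries of $x$ read so far agree with the layout of that run. This holds while $p_n$ is read. Afterwards, $[z^m]x^2$ depends only on earlier entries, so the digits $\#_m$ are the true pair counts of the layout.

Suppose the automaton starts waiting after block $t$. Pairs of distinct markers are counted twice. Hence $\#_m((\pi,*),(\pi,*))$ is odd exactly if $m=2r_s$ for a block $s$ of parity $\pi$. For $s<t$ these positions have passed, whereas $2r_t$ lies after block $t$. Thus $m^*=2r_t$.

Next, consider pairs with colors $(\pi,*)$ and $(\pi,i)$. Block $t+1$ has the other parity and contributes none. The pair within block $t$ has sum $2r_t+c_i^t$. Every other pair involves a block $s\le t-2$, so its sum is less than
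$$\tfrac32r_t+\tfrac32r_{t-2}<2r_t.$$
Therefore $m_i=2r_t+c_i^t$. The zero tests are thus correct, and the automaton can choose precisely the enabled transitions. The markers it requires lie at $r_{t+1}$ and $r_{t+1}+c_i^t+\delta_i$, so they form block $t+1$.

This completes the induction and proves (a). It also shows that no phase lasts forever. Hence the infinite runs of $\mathcal A$ on words $\hat x$ with $x$ beginning with $p_n$ correspond to the infinite runs of $\mathcal M$ on $n$, with $x$ as the layout. This gives (b). ∎

Sparsity keeps the coefficients of powers bounded.

**Lemma 3.** *Let $D\ge1$ and $K=(6D^2H)^D$. If $x$ is sparse and $0\le j\le D$, then all coefficients of $x^j$ are at most $K$.*

*Proof.* Let $K_j$ be the supremum of the coefficients of $x^j$, so $K_0=1$. In a nonzero product $x_{i_1}\cdots x_{i_j}$ with $i_1+\dots+i_j=m$, the largest index lies in $[m/j,m]$. This interval is covered by $j$ intervals of the form $[a,2a]$. So the largest index has at most $6j$ possible values and $j$ possible places in the product. Hence $K_j\le6j^2HK_{j-1}$. ∎

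Now let $f$ have degree $D\ge2$, and let $K$ be as in Lemma 3. Choose an integer $b\ge2$ so large that, with $I=[b,b+1]$,
$$f'f''\ne0\text{ on }I,\qquad |f(\xi)|\ge2|\xi|\text{ for }|\xi|\ge b,\qquad \max_I|f|<2\min_I|f|.\tag{1}$$
For a positive integer $E$, clearing denominators gives a positive integer $E'$ with
$$f(b+X/E)=f(b)+\Phi(X)/E',\qquad \Phi(X)=\sum_{j=1}^Da_jX^j\in\mathbb Z[X].$$
Here $a_j=E'f^{(j)}(b)/(j!\,E^j)$, and $a_1,a_2\ne0$. We fix $E$ so large that
$$|a_1|>K\sum_{j\ge2}|a_j|\qquad\text{and}\qquad|a_2|>K\sum_{j\ge3}|a_j|.$$

Let $\Delta$ be the set of integers $\sum_ja_js_j$ with $s_1,\dots,s_D\in\{0,\dots,K\}$. By the two inequalities, such an integer $y$ determines the pair $\rho(y)=(s_1,s_2)$. Define the ω-regular language
$$L=\{y\in\Delta^\omega\mid\mathcal A\text{ accepts }\rho(y_1)\rho(y_2)\cdots\}.$$
None of these objects depends on a base. The next lemma says that carries create no new solutions once the base is large.

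**Lemma 4.** *There is a $B_0>H+1$ such that the following holds for all integers $B\ge B_0$ and all $n$. We have $n\in\mathit{Rec}(\mathcal M)$ if and only if*
$$\Phi(\mathit{val}_B(x))=\mathit{val}_B(y)\tag{2}$$
*for some $y\in L$ and some $x\in\{0,\dots,H\}^\omega$ that begins with $p_n$.*

*Proof.* Let $n\in\mathit{Rec}(\mathcal M)$, and take $x$ from Lemma 2(b). It is sparse by Lemma 2(a). By Lemma 3, the numbers $y_m=[z^m]\Phi(x)$ lie in $\Delta$, and $\rho(y_m)$ is the $m$-th letter of $\hat x$. Thus $y\in L$, and substituting $z=1/B$ gives (2).

For the converse, let $C=2K(1+H)^D\sum_j|a_j|$. Choose $B_0>H+1$ with
$$C\sum_{h\ge1}(h+1)^DB_0^{-h}<1.$$
Suppose that $x$ and $y$ satisfy (2), and consider the integers $\varepsilon_m=[z^m]\Phi(x)-y_m$. All series converge absolutely at $z=1/B$, so $\sum_m\varepsilon_mB^{-m}=0$. We prove by induction on $m$ that
$$\varepsilon_1=\dots=\varepsilon_m=0\quad\text{and}\quad x_1\cdots x_m0^\omega\text{ is sparse}.\tag{3}$$

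The case $m=0$ is trivial. Assume (3) for $m-1$, and write $x=v+z^mw$ with
$$v=\sum_{i<m}x_iz^i,\qquad w=\sum_{h\ge0}x_{m+h}z^h.$$
The series $v$ is sparse, so its powers up to the $D$-th have coefficients at most $K$. Only the first $h+1$ coefficients of $w$ can affect $[z^{m+h}]x^j$, and their sum is at most $H(h+1)$. For $j\le D$, the binomial theorem gives
$$[z^{m+h}]x^j\le\sum_{i=0}^j\binom jiK\big(H(h+1)\big)^i\le K(1+H)^D(h+1)^D.$$
Hence $|\varepsilon_{m+h}|\le C(h+1)^D$, a bound that does not depend on $m$. Since the earlier errors vanish,
$$|\varepsilon_m|=\Big|\sum_{h\ge1}\varepsilon_{m+h}B^{-h}\Big|<1,$$
and so $\varepsilon_m=0$.

For $i\le m$ we have $x_i\le H\le K$, and $[z^i]x^j=[z^i]v^j\le K$ for $2\le j\le D$. As $y_i=[z^i]\Phi(x)$, it follows that $\rho(y_i)$ is the $i$-th letter of $\hat x$. Because $y\in L$, the automaton has a run on these $m$ letters. Lemma 2(a) now completes the proof of (3).

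We have shown that $\rho(y_1)\rho(y_2)\cdots=\hat x$. So $\mathcal A$ accepts $\hat x$, and $n\in\mathit{Rec}(\mathcal M)$. ∎

*Proof of Theorem 1.* Let $B\ge B_0$ be a power of two, and put
$$A=b+\tfrac1E\,\mathit{val}_B(\{0,\dots,H\}^\omega),\qquad Y=\Big(f(b)+\tfrac1{E'}\,\mathit{val}_B(L)\Big)\cap f(I).$$
Then $A\subseteq I$. By (1), $f(I)$ is an interval with rational endpoints, so both sets are ω-regular by Lemma 1.

Since $B>H+1$, the map $\mathit{val}_B$ is strictly increasing for the lexicographic order on $\{0,\dots,H\}^\omega$. Hence $x$ begins with $p_n$ if and only if $b+\mathit{val}_B(x)/E$ lies in
$$J_n=b+\tfrac1E\big[\mathit{val}_B(p_n0^\omega),\ \mathit{val}_B(p_nH^\omega)\big].$$
By Lemma 4, $n\in\mathit{Rec}(\mathcal M)$ if and only if $f(A\cap J_n)$ meets $Y$. Taking $\mathcal M=\mathcal M_1$ proves the first claim.

For $\mathcal M=\mathcal M_0$, all states of $\mathcal A$ are accepting. Then $L$ is closed, $A$ and $Y$ are compact, and the problem is $\Pi^0_1$-hard. By compactness, an instance is negative exactly if, for some length, the intervals given by the admissible digit prefixes of that length already exclude a solution. So the problem is in $\Pi^0_1$. ∎

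We now return to control systems. Rational affine maps are ω-regular, so calls to them preserve semi-decidability by [16]. No other rational polynomial map does.

**Theorem 2.** *Let $f$ be a non-affine polynomial map with rational coefficients. There is an ω-regular plant with one call to $f$ and one state variable for which reachability is $\Sigma^1_1$-complete. There is also a Lipschitz continuous plant of this kind for which it is $\Pi^0_1$-complete. In both cases the controller and the target $\{0\}$ are fixed, and the target is reached within one step or never.*

*Proof.* Some component of $f$ restricts, on some rational line, to a univariate polynomial of degree at least two. So we may assume that $f$ is such a polynomial. Take the first pair of sets from Theorem 1. Let $P(\xi,u)=0$ if $\xi\in A$ and $f(\xi)\in Y$, and $P(\xi,u)=1$ otherwise.

For the second claim, take the compact pair and let
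$$P(\xi,u)=\min\{1,\ \operatorname{dist}(\xi,A)+\operatorname{dist}(f(\xi),Y)\}.$$
The distance to an ω-regular set is first-order definable, so this is an ω-regular plant with one call. It is locally Lipschitz and equals $1$ for $\xi$ outside a bounded interval, hence it is Lipschitz.

Both plants take values in $[0,1]$. They map every state in $[0,1]$ to $1$, because $A\subseteq[2,\infty)$. So $0$ is reachable from an interval $J$ if and only if $0\in J$ or $f(A\cap J)$ meets $Y$. ∎

With ω-regular initial and target sets, as allowed in [16], the plant needs no automaton at all. The plant $P(\xi,u)=\xi^2+u$ is an example.

**Corollary 1.** *Let $f\in\mathbb Q[X]$ have degree at least two. For the plant $P(\xi,u)=f(\xi)+u$ and the zero controller, reachability between ω-regular sets is $\Sigma^1_1$-complete.*

*Proof.* Use the initial set $A\cap J_n$ and the target $Y$, and let $\mu=\min_I|f|$. By (1), the points of $Y$ have absolute value in $[\mu,2\mu)$. The initial states are at most $b+1<2b\le\mu$. After two or more steps, the state has absolute value at least $2\mu$. So only the first step can hit $Y$. ∎

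Alternatively, we can keep the plant ω-regular and change the activation function.

**Corollary 2.** *There are an ω-regular plant and a controller consisting of one layer of seven tanh neurons for which reachability between polyhedra is $\Sigma^1_1$-complete. The same holds for the logistic sigmoid.*

*Proof.* Take $A$, $Y$ and $b$ for $f=X^2$ and $\mathcal M_1$. The state is $(\xi,\theta,\alpha_1,\alpha_2,\alpha_3)$. The controller outputs $\tanh\theta$, together with $\tanh\alpha_i$ and $\tanh(\alpha_i+\theta)$ for $i=1,2,3$. Put
$$\tau=(\xi-b)/2,\qquad v_i=2+\tanh\alpha_i,\qquad w_i=2-\tanh(\alpha_i+\theta).$$
The following conditions are linear in the inputs of the plant:
$$\tanh\theta=\tfrac12,\qquad v_1=2-\tau,\qquad v_2=2+\tau,\qquad v_3=(w_1+w_2)/2.\tag{4}$$
By the addition formula for tanh, the first condition implies $v_iw_i=3$. The others then give $v_3=6/(4-\tau^2)$ and $w_3=2-\tau^2/2$. Therefore
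$$\xi^2=b^2+4b\tau+16-8w_3.\tag{5}$$
For $\xi\in I$, the required values of the $v_i$ lie in $(1,3)$, so (4) has a solution.

The plant returns $(0,\dots,0)$ if (4) holds, $\xi\in A$, and the right-hand side of (5) lies in $Y$. Otherwise it returns $(1,\dots,1)$, which is a fixed point of the closed loop. This plant is ω-regular. The origin is reachable from $J_n\times\mathbb R^4$ exactly if $n\in\mathit{Rec}(\mathcal M_1)$. For the sigmoid $\sigma$, use $\tanh t=2\sigma(2t)-1$. ∎

### 3.1 Equations over the Cantor set

The set $Y$ was built for the reduction. With more variables, the automata can be replaced by the middle-thirds Cantor set $\mathcal C$.

**Corollary 3.** *There is a $d$ such that it is $\Pi^0_1$-complete to decide whether an integer polynomial of degree at most four in $d$ variables has a zero in $\mathcal C^d$.*

*Proof.* Membership in $\Pi^0_1$ follows from compactness. For hardness, use Lemma 4 with $f=X^2$ and $\mathcal M_0$. Fix automata for $\{0,\dots,H\}^\omega$ and for $L$ in which all states are accepting. Let $B\ge B_0$ be a power of three such that both automata have fewer than $B-1$ transitions.

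The set $\mathcal K=\mathcal C/2$ consists of the numbers in $[0,1]$ with ternary digits $0$ and $1$. Let $\mathcal K_B=\mathit{val}_B(\{0,1\}^\omega)$. Then $\zeta\in\mathcal K_B$ if and only if both $\zeta$ and $1/(B-1)-\zeta$ lie in $\mathcal K$. For the nontrivial direction, adding the two numbers digit by digit gives a ternary expansion of $1/(B-1)=\sum_{m\ge1}B^{-m}$, and that expansion is unique.

For either automaton, introduce a variable $\zeta_\tau\in\mathcal K_B$ for each transition $\tau$. For each state $q$, require
$$\sum_{\tau\text{ leaves }q}\zeta_\tau=\frac1B\Big(\iota_q+\sum_{\tau\text{ enters }q}\zeta_\tau\Big),$$
where $\iota_q$ is $1$ for the initial state and $0$ otherwise. All base-$B$ digits on both sides are less than $B-1$, so the equations hold digit by digit. By induction on $m$, they say that exactly one $\zeta_\tau$ has $m$-th digit $1$ and that these transitions form a run. The word read by this run has value $\sum_\tau\operatorname{label}(\tau)\,\zeta_\tau$.

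Thus $\mathit{val}_B(x)$ and $\mathit{val}_B(y)$ are linear forms in variables that range over $\mathcal C$ subject to linear equations. The condition that $x$ begins with $p_n$ places $\mathit{val}_B(x)$ in a rational interval. This takes two more variables and one more linear equation, because $\mathcal K+\mathcal K=[0,1]$. Finally, (2) is one quadratic equation. Summing the squares of all equations and clearing denominators gives the polynomial. Its number of variables does not depend on $n$. ∎

## 4 Semi-decidability

In this section, we keep the memory finite but let the input and the output advance at different speeds.

**Definition 3 (Transducer).** A *transducer* is an NBA whose transitions are labeled by pairs of finite words, an input and an output. It accepts a pair of infinite words if that pair labels an accepting run. It *computes* a function $f$ between real vector spaces if all accepted pairs consist of well-formed words and their decodings form exactly the graph of $f$.

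**Definition 4 (Tame transducer).** A *loop* at a state $q$ is the label $(u,v)$ of a path from $q$ to $q$ with $u$ and $v$ nonempty. The state is *balanced* if $|u|=|v|$ for all its loops. It is *periodic* if the outputs of all its loops are powers of one word. A transducer is *tame* if every reachable accepting state is balanced or periodic.

Tameness is decidable. A state without loops is balanced. For a state with a loop, balance means that every cycle in its strongly connected component has length difference zero. Periodicity means that the regular language of loop outputs is contained in $w^*$, where $w$ is the primitive root of any one of them.

Every ω-regular function has a tame transducer. So does floating-point normalization, which sends $\xi\in(0,1)$ to the number $2^j\xi\in[1,2)$ and fixes all other reals: the transducer skips the leading zeros and then copies. This function is not ω-regular. Its graph contains the points $(2^{-j}+4^{-j},1+2^{-j})$, and pumping the common zeros before fractional position $j$ leaves the graph. In contrast, a transducer that inserts a zero after every fractional digit is not tame.

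We use one classical fact.

**Proposition 3 ([7]).** *A length-preserving relation on finite words that is accepted by a finite transducer is, effectively, a regular language over the alphabet of pairs of letters.*

**Theorem 3.** *Let a transducer $\mathcal T$ compute $f$.*

*(a) If $\mathcal T$ is tame, then reachability is semi-decidable for ω-regular plants with any number of calls to $f$, even with ω-regular initial and target sets.*

*(b) Otherwise, there is an ω-regular plant with one call to $f$ for which reachability is $\Sigma^1_1$-complete, with a fixed controller and a fixed singleton target.*

*Proof.* Let $\Lambda_q$ be the set of loops at $q$. The accepted pairs are the elements of the sets $(u_*,v_*)\Lambda_q^\omega$, where $q$ is accepting and $(u_*,v_*)$ labels a path from the initial state to $q$. All these pairs are well-formed. So if $\Lambda_q\ne\emptyset$, the loops at $q$ contain only binary digits, and the signs and points occur in $u_*$ and $v_*$.

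**(a)** If $q$ is balanced, then $\Lambda_q^\omega$ is an ω-regular language over pairs of letters by Proposition 3. If $q$ is periodic, then $\Lambda_q^\omega=U^\omega\times\{w^\omega\}$ for a regular language $U$ and a word $w$, and the same conclusion holds. The decodings of $(u_*,v_*)\Lambda_q^\omega$ form a rational affine image of $\mathit{val}_2(\Lambda_q^\omega)$, which is ω-regular by Lemma 1.

By enumerating the finite paths, we can therefore compute ω-regular sets $G_1\subseteq G_2\subseteq\cdots$ whose union is the graph of $f$. A finite trajectory makes finitely many calls, so all of them lie in one $G_j$. For given $k$ and $j$, Proposition 1 decides whether some trajectory of length $k$ leads from $X_0$ to $\varphi$ with all its calls in $G_j$. We try all pairs $(k,j)$.

**(b)** We first extract two copies of a word that are read at different speeds, and then use them to simulate $\mathcal M_1$.

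*Two speeds.* Let $q$ be a reachable accepting state that is neither balanced nor periodic. It has two loops whose outputs do not commute. Concatenating them in both orders gives loops $\ell_0=(u_0,v_0)$ and $\ell_1=(u_1,v_1)$ with $|u_0|=|u_1|$, $|v_0|=|v_1|$ and $v_0\ne v_1$. If $|u_0|=|v_0|$, append the same unbalanced loop to both. So we may assume $|u_0|\ne|v_0|$. Also $u_0\ne u_1$, since otherwise one input would have uncountably many output values.

Let $\Gamma$ consist of the locations of $\mathcal M_1$, two tokens $\bullet_0,\bullet_1$ and a blank $\square$. Give the letters $a\in\Gamma$ distinct binary codes $i_1\cdots i_h$ of a common length, and put
$$(u_a,v_a)=\ell_0\ell_1\ell_{i_1}\cdots\ell_{i_h}.$$
All $u_a$ have one length $p$, and all $v_a$ have one length $p'\ne p$. Fix the label $(u_*,v_*)$ of a path from the initial state to $q$. For $w\in\Gamma^\omega$, define
$$\alpha(w)=\mathit{dec}(u_*u_{w_1}u_{w_2}\cdots),\qquad\alpha'(w)=\mathit{dec}(v_*v_{w_1}v_{w_2}\cdots).$$
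Then $f(\alpha(w))=\alpha'(w)$.

On a track where $u_0$ and $u_1$ differ, the words $u_a$ are pairwise distinct and each contains both digits. That coordinate of $\alpha(w)$ therefore has a unique binary expansion, whose prefixes determine those of $w$. Hence $\alpha$ is injective. Moreover, from a finite word we can compute a rational box that contains $\alpha(w)$ exactly if $w$ begins with that word. All these boxes can be taken inside one fixed box $Z$. The map $\alpha'$ is injective for the same reason.

View a pair $(w,w')$ as a word over $\Gamma^{p'}\times\Gamma^p$. Each of its letters accounts for $pp'$ binary positions of both $\alpha(w)$ and $\alpha'(w')$. For every ω-regular language $W$ over this alphabet, Lemma 1 with $B=2^{pp'}$ shows that
$$G=\{(\alpha(w),\alpha'(w'))\mid(w,w')\in W\}$$
is ω-regular. Since $\alpha'$ is injective,
$$(\vec x,f(\vec x))\in G\iff\vec x=\alpha(w)\text{ for some }w\text{ with }(w,w)\in W.\tag{6}$$
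Let $\lambda=\min(p,p')$ and $\mu=\max(p,p')$. An automaton for $W$ reads $\lambda$ letters per step on its *slow* track and $\mu$ letters per step on its *fast* track.

*The simulation.* A *segment* is a location followed by finitely many tokens and blanks. It represents the configuration in which counter $i$ is the number of tokens $\bullet_i$. Let $S$ be the set of pairs $(s,s')$ such that

- $s$ is an infinite sequence of segments, infinitely many of which have an accepting location, and
- $s'$ arises from $s$ by applying one enabled transition to each segment in place. The location is replaced, an increment overwrites a blank by a token, and a decrement overwrites a token by a blank.

The set $S$ is ω-regular over $\Gamma\times\Gamma$. Let $\mathit{pad}(s')$ be $s'$ with $\mu-\lambda$ blanks inserted after every $\lambda$ letters.

The automaton for $W$ skips the initial steps in which the slow track is entirely blank. It then checks that, for some $(s,s')\in S$, the rest of the slow track is $s$ and the rest of the fast track is $\mathit{pad}(s')$. This is possible because each step supplies $\lambda$ letters of both $s$ and $s'$.

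Given $n$, let $\nu=n+\lambda+2$, and let $\sigma_0$ be a segment of length $(\mu-\lambda)\nu$ that represents $(q_0,n,0)$. Consider a word $w=\square^{\lambda\nu}s$ that begins with $\square^{\lambda\nu}\sigma_0$. This prefix has length $\mu\nu$, and exactly $\nu$ steps are skipped. Hence $(w,w)\in W$ if and only if
$$s=\sigma_0\,\mathit{pad}(s')\quad\text{for some }s'\text{ with }(s,s')\in S.\tag{7}$$

If (7) holds, then segment $t+1$ of $s$ is segment $t$ of $s'$ with blanks added. So $s$ lists an accepting run on $n$.

Conversely, given an accepting run on $n$, we construct $s$ and $s'$ one segment at a time, starting with $\sigma_0$. Suppose segment $t$ of $s$ has at least $\lambda$ letters and contains a blank, as $\sigma_0$ does. Then the next transition can be applied in place, which gives segment $t$ of $s'$. Padding inserts at least one blank into this segment. The result is segment $t+1$ of $s$, and it has the same two properties. Thus (7) has a solution exactly if $n\in\mathit{Rec}(\mathcal M_1)$.

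*The plant.* Choose distinct rational points $\vec o$ and $\vec o\,'$ outside $Z$. Let $P(\vec x,u)=\vec o$ if $(\vec x,f(\vec x))\in G$, and $P(\vec x,u)=\vec o\,'$ otherwise. Then $\vec o\,'$ is a fixed point. By (6) and (7), the target $\{\vec o\}$ is reachable from the box of the prefix $\square^{\lambda\nu}\sigma_0$ if and only if $n\in\mathit{Rec}(\mathcal M_1)$. ∎

The two outcomes exclude each other, so the criterion does not depend on the chosen transducer.

**Corollary 4.** *If one transducer computing $f$ is tame, then all are. Given a transducer that computes a function $f$, it is decidable whether reachability is semi-decidable for ω-regular plants with calls to $f$.*

## 5 Conclusion

We determined how far the semi-decidability theorem for ω-regular plants extends in two directions. A rational polynomial map can be added exactly if it is affine. A function computed by a transducer can be added exactly if the transducer is tame. In every other case, one call makes reachability $\Sigma^1_1$-complete, and a few tanh or sigmoid neurons in the controller have the same effect.

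Our proofs rely on exact identities between digit sequences, so they do not cover arbitrary smooth nonlinearities. They also leave open the case of linear maps with irrational coefficients such as $\sqrt2$ or $e^{-1}$.
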